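\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{A Direct Approach to Equilibria of Film Release Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Films released in the same week share one audience. Liu, Chen, Wang and Wang model the choice of release time as a game in which the audience of each time slot is divided in proportion to popularity. Their main theorem says that a pure Nash equilibrium exists, and that greedy choices in decreasing order of popularity reach one. We prove this theorem in full with one chain of two inequalities, about the last player to enter a slot. The proof needs no reduction or potential function, and it removes the induction and the case distinction from the textbook argument. We also use last entrants to study the extensive form game. If there are at most three slots and players move in decreasing order of popularity, then the outcome of every pure subgame-perfect equilibrium is a Nash equilibrium.
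\end{abstract}

\section{Introduction}
A film studio choosing a release date faces a trade-off. A holiday week brings a large audience, but it also attracts strong rivals. It is natural to ask whether there is a calendar that no studio wants to change, and whether studios can find it without coordination.

Liu, Chen, Wang and Wang \cite{liu} answer both questions in their attraction competition game. Let the studios choose one at a time, from the most popular film to the least popular, and let each take the slot that looks best at that moment. By their main theorem \cite[Theorem 1]{liu}, the result is a pure Nash equilibrium.

The difficulty is that an early studio chooses without seeing its later rivals. The standard proof deals with this by showing that equilibrium survives every arrival. We instead look at only one moment for each slot, the moment when its last film arrives. That film sees the final competition in its own slot, and afterwards the other slots can only become more crowded. So it has no reason to move, and then neither does any more popular film beside it.

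\subsection{Our contribution}
\begin{itemize}
\item We give a direct proof of the main theorem of \cite{liu}, for any numbers of players and slots and any way of breaking ties (Theorem \ref{thm:main}). It uses no lemma or outside result, and it never shows that a partial schedule is an equilibrium.
\item As a supplement, we consider farsighted players who move in decreasing order of popularity. With at most three slots, we prove that every pure subgame-perfect equilibrium leads to a Nash equilibrium (Theorem \ref{thm:spe}). The two-slot case is Theorem 4 of \cite{liu}, whose proof is omitted there, and the case of more slots is posed there as an open question. Theorem \ref{thm:main} does not depend on this part.
\end{itemize}

\subsection{Related work}
The proof in \cite{liu} translates the game into selfish routing on parallel links and then quotes two theorems of Fotakis et al.\ \cite{fotakis}. One gives existence by a lexicographic argument. The other says that the greedy rule, known in scheduling as LPT, produces an equilibrium.

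The closest work, and the simplest earlier proof we know, is the proof of this second theorem presented by V\"ocking \cite{vocking}. It is an induction on the number of players. After each arrival, the players outside the chosen slot are handled by the induction hypothesis, and those inside it by an inequality. Our chain is that inequality with the final loads on its right-hand side. With this change it covers every player, so the induction and the other case can be deleted. Looking at the last job on a machine is a classical device from Graham's analysis of list scheduling \cite{graham}. Thus the ingredients are old, and what we offer is a shortening of an already short proof. The shorter form may well have been noticed before.

For sequential play, Hassin and Yovel \cite{hassin} bound the inefficiency of subgame-perfect equilibria on identical machines, including under the LPT order. Groenland and Sch\"afer \cite[Theorem 7]{groenland} show that subgame-perfect outcomes are Nash equilibria in generic symmetric congestion games on extension-parallel networks, where players are unweighted. Our proof of Theorem \ref{thm:spe} starts as theirs does, with a dissatisfied player whose successors are all satisfied.

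\section{Attraction Competition Model}
We use the model of \cite{liu}. There are $n$ players and $m$ time slots. Player $i$ has one film with popularity degree $\theta_i>0$, and slot $j$ has demand $d_j>0$. A schedule $\bm a=(a_1,\dots,a_n)$ gives each player a slot. Write $C_j=\{i:a_i=j\}$ and call $L_j=\sum_{i\in C_j}\theta_i$ the \emph{load} of slot $j$. A player $i\in C_j$ receives
\[
u_i(\bm a)=d_j\cdot\frac{\theta_i}{L_j}.
\]
So each player wants to minimize the \emph{congestion} $L_j/d_j$ of his slot.

\begin{example}\label{ex}
Let $(\theta_1,\theta_2,\theta_3)=(3,2,1)$ and $d_1=d_2=12$. The schedule $C_1=\{1,3\}$, $C_2=\{2\}$ gives utilities $(9,12,3)$. Player 3 would get $4$ by moving to slot 2.
\end{example}

Throughout, a decreasing order of popularity may contain equal degrees, arranged arbitrarily.

\section{Nash Equilibrium}
\begin{definition}
A player $i\in C_j$ is \emph{stable} if he cannot gain by moving alone, that is, if
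\[
\frac{L_j}{d_j}\le\frac{L_k+\theta_i}{d_k}\qquad\text{for every slot }k\ne j.
\]
A schedule is a \emph{pure Nash equilibrium} if all players are stable.
\end{definition}

When players choose one at a time, let $L_k^{<t}$ be the load of slot $k$ just before player $t$ chooses. His choice is \emph{greedy} if it is best against the choices already made, that is, if it minimizes $(L_k^{<t}+\theta_t)/d_k$ over all slots $k$.

\begin{theorem}[\cite{liu,fotakis}]\label{thm:main}
Every attraction competition game has a pure Nash equilibrium. Indeed, every schedule obtained by greedy choices in decreasing order of popularity is one.
\end{theorem}
\begin{proof}
A greedy choice is always available, so it suffices to prove the second claim. Take any player $i$, let $j$ be his slot, and let $t$ be the last player to choose $j$ (possibly $t=i$). For every slot $k\neq j$,
\begin{equation}\label{eq:chain}
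\frac{L_j}{d_j}
=\frac{L_j^{<t}+\theta_t}{d_j}
\le\frac{L_k^{<t}+\theta_t}{d_k}
\le\frac{L_k+\theta_i}{d_k}.
\end{equation}
The equality holds because $t$ is last in $j$, the first inequality because $t$ is greedy, and the second because loads only grow and $\theta_t\le\theta_i$. Hence $i$ is stable.
\end{proof}

The proof inspects only one decision in each occupied slot. It therefore applies word for word to any sequence of choices in which the last entrant of each occupied slot is greedy and is a least popular member of that slot. The other players may choose arbitrarily, so the partial schedules need not be equilibria, as the inductive proof requires them to be.

In Example \ref{ex}, the greedy rule gives $C_1=\{1\}$ and $C_2=\{2,3\}$, up to exchanging the slots. The choice of player 3 certifies that player 2 is stable, since \eqref{eq:chain} reads $\frac{3}{12}=\frac{2+1}{12}\le\frac{3+1}{12}\le\frac{3+2}{12}$. The order matters: greedy choices in the order $3,2,1$ give the unstable schedule of Example \ref{ex}.

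\section{Extensive Form Game}
Now players move in the order $1,\dots,n$, observe all earlier moves, and care about the final schedule. A node of player $t$ is a list of choices of players $1,\dots,t-1$.

\begin{definition}
A profile of pure strategies is a \emph{subgame-perfect equilibrium} (SPE) if it induces a Nash equilibrium in the subgame starting at each node. Its \emph{outcome} is the schedule reached from the root.
\end{definition}

Given an SPE, write $\bm a(v)$ for the schedule reached by following it from node $v$. This schedule is the same for all nodes on the resulting path. The player at $v$ cannot lower his final congestion by choosing another slot.

\begin{theorem}\label{thm:spe}
Suppose that $m\le3$ and $\theta_1\ge\dots\ge\theta_n$. Then the outcome of every pure SPE is a Nash equilibrium of the attraction competition game.
\end{theorem}
\begin{proof}
Suppose not. Take the largest $t$ such that player $t$ is unstable in $\bm a(v)$ for one of his nodes $v$. All later players are then stable in $\bm a=\bm a(v)$. Let $L$ denote the loads of $\bm a$, and put $j=a_t$ and $c=L_j/d_j$. Some slot $k\ne j$ satisfies
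\begin{equation}\label{eq:dev}
L_k+\theta_t<c\,d_k .
\end{equation}
Player $t$ is the last entrant of $j$, since by \eqref{eq:dev} a later entrant would also be unstable.

If all later players are in $k$, then by choosing $k$ at $v$ player $t$ gets a final load of at most $L_k+\theta_t$, whatever they do in response. By \eqref{eq:dev} this contradicts subgame perfection. \emph{This completes the proof for two slots.}

Otherwise some later player is in the third slot $h$, and his stability gives $L_h/d_h\le(L_k+\theta_t)/d_k<c$. Let $\bm b$ be the schedule obtained from $\bm a$ by moving $t$ to $k$. It places all of $t,\dots,n$ in $k$ or $h$, and its loads $B$ satisfy
\begin{equation}\label{eq:b}
B_j+\theta_t=c\,d_j,\qquad B_k<c\,d_k,\qquad B_h<c\,d_h .
\end{equation}
Note that $B_j$ is also the load of $j$ at $v$.

Take the largest $s$ such that player $s$ has congestion at least $c$ in $\bm a(w)$ for one of his nodes $w$ in the subgame at $v$. Such a player exists, since $t$ qualifies with $w=v$. Let $Q$ denote the loads at $w$. Whichever slot $s$ chooses at $w$, his final congestion is at least $c$, by subgame perfection. Hence no later player joins him, by the maximality of $s$. It follows that $Q_g+\theta_s\ge c\,d_g$ for every slot $g$, and \eqref{eq:b} gives
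\begin{equation}\label{eq:q}
Q_j+\theta_s\ge B_j+\theta_t,\qquad Q_k+\theta_s>B_k,\qquad Q_h+\theta_s>B_h .
\end{equation}

Since $s$ has not yet moved at $w$, we have $Q_j+Q_k+Q_h+\theta_s\le B_j+B_k+B_h$. Together with the last two inequalities of \eqref{eq:q}, this yields $Q_j<B_j+\theta_s$. Each of the players $t,\dots,s-1$ has degree at least $\theta_s$, so none of them is in $j$ at $w$, and $Q_j=B_j$. The first inequality of \eqref{eq:q} now gives $\theta_s\ge\theta_t$. Thus players $t,\dots,s$ all have the same degree.

In $\bm b$, all $s-t+1$ of these players are in $k$ or $h$, while at $w$ only $s-t$ of them have moved. So some slot $g\in\{k,h\}$ holds fewer of them at $w$ than in $\bm b$. The players before $t$ have the same slots at $w$ as in $\bm b$. Therefore $Q_g+\theta_s\le B_g$, contradicting \eqref{eq:q}.
\end{proof}

The assumption on the order cannot be dropped, even for two slots. Let the players of Example \ref{ex} move in the order $3,2,1$, and say that player 3 takes slot 1. If player 2 joins him, then player 1 takes slot 2, and player 2 ends with load $3$. If player 2 takes slot 2, then player 1 takes slot 1, and player 2 ends with load $2$. So the outcome is the unstable schedule of Example \ref{ex}.

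We do not settle whether Theorem \ref{thm:spe} holds for four or more slots.

\end{document}
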